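\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Does Truthfulness Slow Down Nonparametric Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurate a regression method can be if it must be {\em strategyproof}, meaning that nobody who supplies a label can improve their own prediction by lying. The known strategyproof method for general function classes is least absolute deviations over a convex set, whose statistical guarantees are optimal when that set is small. Methods that are optimal for large or non-convex classes rely on selection or aggregation, and offer no incentive guarantee. We show that both properties can be obtained together. For any $M$ functions, we construct a deterministic, group strategyproof mechanism whose absolute risk exceeds that of the best function by the optimal amount $O(\log(M)/n)$, provided that the labels have a density bounded from below and the covariate distribution is known or can be sampled. This gives minimax and adaptive rates for every bounded class with polynomial entropy, however large the exponent. The mechanism is a linear program in which each function carries a price determined by optimal transport. We also find where truthfulness does have a cost: on fixed designs with little noise, the noise variance in the optimal squared error must be replaced by the squared range of the functions.
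\end{abstract}

\noindent{\bf Keywords:} Strategyproofness, nonparametric regression, aggregation, model misspecification, least absolute deviations

\tableofcontents

\section{Introduction}

Training labels are often supplied by people who are affected by the fitted model. For example, a store manager who reports local demand to a forecasting system wants the forecast to be accurate for that store. If the system uses least squares, the manager gains by exaggerating. A learning algorithm under which no such lie is profitable is called a {\em strategyproof mechanism} \citep{perote2004,dekel2010}. It is {\em group strategyproof} if coalitions cannot profit either. No payments are involved.

The standard example is the median \citep{moulin1980}. For estimating the center of a Gaussian distribution, it converges at the same rate as the sample mean, so truthfulness costs only a constant factor. We study whether the same is true of regression with a general class of functions.

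\subsection{Strategyproofness and Statistical Accuracy}

\citet{dekel2010} proved that least absolute deviations (LAD) over a {\em convex} class of functions is group strategyproof when each agent owns one data point. \citet{chen2018} showed that this remains true with weights and a convex regularizer, and constructed further mechanisms for linear regression. Their analysis makes no assumption on how the data are generated, and they left efficiency under a stochastic model as an open direction. In their worst-case setting, \citet{huang2026} recently proved that LAD with leverage-based weights approximates the least-squares objective within the factor $d+1$ for $d$ parameters, and that this factor is optimal. Such a bound depends on the dimension, and it does not describe convergence as the sample grows. Statistical results on truthful estimators are available for a single location parameter \citep{caragiannis2016}.

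For nonparametric classes, rates for a truthful method can be read off from the general theory of empirical risk minimization. If a convex class has metric entropy of order $\epsilon^{-p}$ with $p<2$, this theory gives the minimax squared error $n^{-2/(2+p)}$ \citep{vandegeer2000}. For $p>2$ it gives only $n^{-1/p}$ \citep{birge1993}. The loss can be real: least squares is suboptimal for convex regression in dimension five and higher \citep{kur2024}. A non-convex class must first be replaced by its convex hull to secure truthfulness, and the hull can be far more complex than the class.

Without incentives, these difficulties are resolved by {\em aggregation}. One discretizes the class, and then competes with the best of the resulting $M$ functions at a cost of order $\log(M)/n$ \citep{yang1999,tsybakov2003}. Procedures that attain this rate with high probability include the star algorithm \citep{audibert2007}, minimization over the hull of a preselected subset \citep{lecue2009}, and $Q$-aggregation \citep{lecue2014}. All of them compare the empirical losses of individual functions, and such comparisons can be manipulated. For instance, let two functions take the values $(0,0)$ and $(2,1)$ at two agents whose labels are $(1.4,0)$. The first function has the smaller absolute loss. The first agent prefers the second function, and makes it win by reporting $2$.

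Thus the known truthful methods lack optimal rates beyond small convex classes, and the known optimal methods lack incentive guarantees. To our knowledge, it was open whether a strategyproof mechanism can attain the optimal aggregation rate, or the minimax rate for classes with $p>2$.

\subsection{Contributions}

We answer both questions positively. Our mechanism runs LAD over the convex combinations of $M$ given functions, and charges a fixed {\em price} for the weight placed on each function. The penalty is linear and does not depend on the labels, so the mechanism belongs to the truthful family of \citet{chen2018}. The new ingredient is the choice of the prices. We choose them so that, when the functions compete to fit pure noise, each one wins with a prescribed probability.

Our main result is an oracle inequality with leading constant one and the optimal remainder, valid with high probability and under misspecification (Theorem \ref{thm:sharp}). A second version needs only a local condition on the noise (Theorem \ref{thm:local}). It yields the rate $n^{-2/(2+p)}$ for every $p>0$, for convex and non-convex classes, and simultaneously over several classes (Corollary \ref{cor:entropy}). In contrast, LAD without prices can be slower by a power of $n$, whatever weights it gives to the agents (Proposition \ref{prop:lad}).

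The squared error of the mechanism scales with $(\sigma+B)^2$, where $\sigma$ is the noise level and $B$ bounds the functions. On a fixed design, an estimator that ignores incentives needs only $\sigma^2$. We prove that every strategyproof mechanism needs $B^2$ in the worst case (Theorem \ref{thm:cost}). Hence truthfulness leaves the dependence on $n$ and $M$ unchanged, but it prevents a learner from taking advantage of very small noise.

Section \ref{sec:setting} describes the model and Section \ref{sec:mechanism} defines the mechanism. Section \ref{sec:rates} states the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:shift} treats a test distribution that differs from the training one, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

\subsection{Basic Notation}

We write $[n]:=\{1,\dots,n\}$. The probability simplex in $\R^M$ is $\Lambda$, and its vertices are $e_1,\dots,e_M$. For a measure $P$ and a function $u$, let $Pu:=\int u\,dP$. The symbols $\varepsilon_1,\dots,\varepsilon_n$ denote uniform random signs, independent of each other and of everything else. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant.

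\section{Learning from Strategic Agents}
\label{sec:setting}

\subsection{Expected Absolute Error and Aggregation}

Let $X$ be a measurable space. Agent $i\in[n]$ has a covariate $x_i\in X$ and a label $y_i\in\R$. The pairs $z_i:=(x_i,y_i)$ are independent, and $x_i$ has distribution $\rho_i$. This covers the {\em random design}, where all $\rho_i$ equal some $\rho$, and the {\em fixed design}, where each $\rho_i$ is a point mass. For a bounded measurable function $f$, define
\[
\Risk(f):=\frac1n\sum_{i=1}^n\E\big[\,|y_i-f(x_i)|-|y_i|\,\big],
\qquad
\|f\|^2:=\frac1n\sum_{i=1}^n\int f^2\,d\rho_i .
\]
Subtracting $|y_i|$ keeps the risk finite without any moment condition, and does not affect differences of risks.

A {\em dictionary} is a list of bounded measurable functions $g_1,\dots,g_M$. For $\lambda\in\Lambda$, let $f_\lambda:=\sum_j\lambda_jg_j$. The aggregation problem is to construct a predictor whose risk is nearly $\min_j\Risk(g_j)$.

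\subsection{Strategyproof Mechanisms}

We use the model of \citet{dekel2010} and \citet{chen2018}. The covariates are public and the labels are private. A mechanism maps the covariates and the reported labels to a function $\hat f:X\to\R$. Agent $i$ cares only about $\hat f(x_i)$, and has a {\em single-peaked} preference: the agent strictly prefers $a$ to $b$ whenever $b<a\le y_i$ or $y_i\le a<b$.

A mechanism is {\em strategyproof} if, for all covariates, labels and single-peaked preferences, no agent can obtain a strictly preferred value by changing their own report. It is {\em group strategyproof} if no set of agents can change their reports so that all of them are weakly better off and one is strictly better off. These requirements concern every possible data set. The stochastic model is used only to measure accuracy under truthful reports.

If $\rho$ has no atoms, one could make any estimator formally truthful by overwriting its values at the sample points. The model used for prediction would then be just as manipulable as before. Our mechanism does nothing of this kind: it returns a convex combination $f_\lambda$, which serves the agents and the test points alike.

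\section{Priced Least Absolute Deviations (P-LAD)}
\label{sec:mechanism}

Section \ref{sec:prices} constructs the prices, and Section \ref{sec:plad} uses them to define the mechanism.

\subsection{Preliminaries on Prices}
\label{sec:prices}

Let $\pi_1,\dots,\pi_M>0$ be prior weights with sum at most one, for example $\pi_j=1/M$. Draw independent covariates $\tilde x_i\sim\rho_i$, and let
\[
\xi_j:=\sum_{i=1}^n\varepsilon_i\,g_j(\tilde x_i),\qquad j\in[M],
\]
be the correlation of $g_j$ with pure noise. We call $c\in\R^M$ a vector of {\em $\pi$-balanced prices} if
\begin{equation}\label{eq:balanced}
\Prob\Big(\xi_j-c_j=\max_{l\in[M]}(\xi_l-c_l)\Big)\ge\pi_j
\qquad\text{for all } j\in[M].
\end{equation}
Such prices always exist. This is the dual side of semi-discrete optimal transport \citep{aurenhammer1998}, and we include the short proof in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:prices}
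Let $\xi$ be an integrable random vector in $\R^M$, and suppose that $\sum_j\pi_j=1$. Then the convex function
\[
\Psi(c):=\E\max_{l\in[M]}(\xi_l-c_l)+\sum_{l=1}^M\pi_lc_l
\]
attains its minimum, and every minimizer satisfies \eqref{eq:balanced}.
\end{lemma}

\subsection{The Mechanism}
\label{sec:plad}

Fix $\pi$-balanced prices $c$. Given reports $y=(y_1,\dots,y_n)$, define
\begin{equation}\label{eq:objective}
J_y(\lambda):=\sum_{i=1}^n|y_i-f_\lambda(x_i)|+24\sum_{j=1}^Mc_j\lambda_j,
\qquad\lambda\in\Lambda .
\end{equation}
Let $\hat\lambda$ be the minimizer of $J_y$ with the smallest Euclidean norm. It is unique because the minimizers form a compact convex set. The {\em P-LAD predictor} is $\hat f:=f_{\hat\lambda}$.

\begin{proposition}\label{prop:gsp}
P-LAD is group strategyproof.
\end{proposition}

This is the incentive property of regularized LAD established by \citet[Theorem 1]{chen2018}, following \citet{dekel2010}. It holds for any prices that do not depend on the reports. Appendix \ref{app:aux} gives a direct proof for our tie-breaking rule.

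\begin{remark}\label{rem:compute}
The prices can be found by simulation. Draw $m$ copies of $\xi$, and minimize the empirical version of $\Psi$, which is a linear program. By Lemma \ref{lem:prices}, each $j$ then wins in at least a fraction $\pi_j$ of the draws. For fixed $j$, the events in \eqref{eq:balanced} are orthants in the variables $(\xi_l-\xi_j)_{l\ne j}$, and form a class of VC dimension at most $M-1$. By the VC inequality, $m\ge C(M+\log(1/\delta))/\min_j\pi_j^2$ draws make the prices $(\pi/2)$-balanced with probability at least $1-\delta$. This only adds $\log2$ to $\log(1/\pi_j)$ in the bounds below. Thus unlabeled samples can replace knowledge of the $\rho_i$, and a fixed design requires only simulated signs. For the uniform prior, P-LAD solves linear and convex quadratic programs of size polynomial in $n$ and $M$.
\end{remark}

\section{Convergence of P-LAD}
\label{sec:rates}

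\subsection{Assumptions}

The absolute loss has no curvature, so fast rates require a condition on the labels. We consider two alternatives.

\paragraph{A density bounded from below.}
The first condition involves no model for the labels. Let $I(x):=[\min_jg_j(x),\max_jg_j(x)]$ be the range of the dictionary at $x$.

\begin{assumption}\label{ass:density}
There is $\mu>0$ such that $\Prob(s<y_i\le t\mid x_i=x)\ge\mu(t-s)$ for all $i\in[n]$, all $x\in X$ and all $s<t$ in $I(x)$.
\end{assumption}

\paragraph{Noise around a regression function.}
The second condition asks for a lower bound only near the conditional median.

\begin{assumption}\label{ass:noise}
There are $B,\sigma>0$ and a function $f_0$ such that $f_0,g_1,\dots,g_M$ take values in $[-B,B]$. Given $x_i$, the noise $y_i-f_0(x_i)$ has median zero, and has a density that is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ on $[-\sigma,\sigma]$.
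\end{assumption}

Gaussian, Laplace and Cauchy noise of scale $\sigma$ all satisfy this condition. The noise may be asymmetric and may vary with $x_i$, and $f_0$ need not belong to the dictionary.

\subsection{Oracle Inequalities for the P-LAD Predictor}

We first explain why prices help, in the case of a fixed design. Condition \eqref{eq:balanced} says that the sign vector $\varepsilon$ falls, with probability at least $\pi_j$, in the convex set
\[
A_j:=\Big\{u\in\R^n:\ \sum_{i=1}^nu_i\,(f_\lambda-g_j)(x_i)\le\langle c,\lambda\rangle-c_j\ \text{ for all }\lambda\in\Lambda\Big\}.
\]
By concentration of measure, a typical sign vector is then within distance $O(\sqrt{\log(1/\pi_j)})$ of $A_j$. Its correlation with {\em any} direction $f_\lambda-g_j$ therefore exceeds the price of that direction by at most $O(\sqrt{n\log(1/\pi_j)}\,\|f_\lambda-g_j\|)$. This is what a union bound would give for $1/\pi_j$ directions, although the convex hull contains many more. The following theorems make this argument precise for general designs.

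\begin{theorem}\label{thm:sharp}
Suppose that Assumption \ref{ass:density} holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the P-LAD predictor satisfies
\begin{equation}\label{eq:sharp}
\Risk(\hat f)\le\min_{j\in[M]}\Big\{\Risk(g_j)+\frac{4608}{\mu n}\log\frac1{\pi_j\delta}\Big\}.
\end{equation}
The right-hand side with $\delta=1$ is an upper bound on $\E\Risk(\hat f)$.
\end{theorem}

\begin{theorem}\label{thm:local}
Suppose that Assumption \ref{ass:noise} holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the P-LAD predictor satisfies
\begin{equation}\label{eq:local}
\|\hat f-f_0\|^2\le C\min_{j\in[M]}\Big\{\Big(1+\frac B\sigma\Big)\|g_j-f_0\|^2+\frac{(\sigma+B)^2}{n}\log\frac1{\pi_j\delta}\Big\}.
\end{equation}
The right-hand side with $\delta=1$ is an upper bound on $\E\|\hat f-f_0\|^2$.
\end{theorem}

Three features of these bounds deserve comment.
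\begin{itemize}
\item The constant in front of $\Risk(g_j)$ in \eqref{eq:sharp} is one. The excess over the best dictionary element therefore vanishes at the rate $\log(M)/n$ even when every element is a poor model. We have not optimized the numerical constant.
\item The mechanism does not use $\mu$, $\sigma$ or $\delta$. No condition is placed on the correlations between the functions $g_j$.
\item The lower bounds of Section \ref{sec:lower} match the remainder in \eqref{eq:sharp} among all estimators, and the factor $B^2$ in \eqref{eq:local} among strategyproof mechanisms.
\end{itemize}

\subsection{Examples}

We now apply Theorem \ref{thm:local} to infinite classes. In this subsection, all functions take values in $[-B,B]$, the noise satisfies Assumption \ref{ass:noise}, and $C_{B,\sigma}$ depends only on $B$ and $\sigma$.

\subsubsection{Arbitrary Classes and Adaptation}

Let $H(\F,\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-net of $\F$ for the norm $\|\cdot\|$, with centers in $\F$.

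\begin{corollary}\label{cor:entropy}
For any totally bounded classes $\F_1,\dots,\F_K$, there is a deterministic, group strategyproof mechanism with values in the convex hull of $\bigcup_k\F_k$ such that, for every $k\in[K]$,
\[
\sup_{f_0\in\F_k}\E\|\hat f-f_0\|^2\le C_{B,\sigma}\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{H(\F_k,\epsilon)+\log(2K)}{n}\Big\}.
\]
\end{corollary}

If $H(\F,\epsilon)$ is of order $\epsilon^{-p}$, the bound for a single class is $O(n^{-2/(2+p)})$. For a random design and Gaussian noise, this is the minimax rate among all estimators \citep{yang1999}. With several classes, the mechanism attains the rate of each without knowing which one contains $f_0$.

The corollary also covers sparse models. Let $X=[-1,1]^d$, and consider the functions $x\mapsto\langle\beta,x\rangle$ with $\|\beta\|_1\le B$ and at most $s$ nonzero coefficients. Their entropy is at most $s\log(ed/s)+s\log(3B/\epsilon)$ for $\epsilon\le B$. The squared error is therefore $O(s\log(dn)/n)$, with no restricted eigenvalue condition.

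\subsubsection{Convex Classes with an Unknown Covariate Distribution}

For a convex class, the prices can be computed from the observed covariates alone. Let $H_\infty(\F,\epsilon)$ be defined like $H(\F,\epsilon)$, with the supremum norm.

\begin{corollary}\label{cor:convex}
Let $\F$ be convex and totally bounded in the supremum norm. There is a deterministic, group strategyproof mechanism with values in $\F$ such that, for every random design $\rho$,
\[
\sup_{f_0\in\F}\E\|\hat f-f_0\|^2\le C_{B,\sigma}\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{H_\infty(\F,\epsilon)+1}{n}\Big\}.
\]
The mechanism uses neither $\rho$ nor additional unlabeled data.
\end{corollary}

A H\"older ball of smoothness $\eta$ on $[0,1]^d$ has entropy of order $\epsilon^{-d/\eta}$ \citep{kolmogorov1959}. We obtain the rate $n^{-2\eta/(2\eta+d)}$ for all $\eta>0$, including the range $\eta<d/2$. Uniformly bounded and uniformly Lipschitz convex functions on $[0,1]^d$ have entropy of order $\epsilon^{-d/2}$ \citep{bronshtein1976}. We obtain the rate $n^{-4/(4+d)}$ in every dimension.

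\section{Lower Bounds}
\label{sec:lower}

\subsection{Arbitrary Estimators}

The remainder in Theorem \ref{thm:sharp} cannot be improved beyond its constant, even if incentives are ignored. This follows from a standard hypercube argument, as in \citet{tsybakov2003}.

\begin{proposition}\label{prop:assouad}
Let $\mu>0$ and $2\le M\le2^n$. There are a random design and a dictionary of at most $M$ functions with the following property. For every estimator $\hat f$, some label distribution satisfying Assumption \ref{ass:density} gives
\[
\E\Risk(\hat f)-\min_j\Risk(g_j)\ge\frac{\lfloor\log_2M\rfloor}{256\,\mu n}.
\]
\end{proposition}

\subsection{Strategyproof Mechanisms}

Consider a fixed design with $N(0,\sigma^2)$ noise, and suppose that $f_0$ is in the dictionary. Selecting a dictionary element by least squares gives squared error $O(\sigma^2\log(M)/n)$, whatever the value of $B$. The next theorem shows that no strategyproof mechanism can do the same.

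\begin{theorem}\label{thm:cost}
Let $B\ge2\sigma$, $M\ge50(B/\sigma)^5$ and $n\ge13(B/\sigma)^4\log M$. There are a fixed design and a dictionary $\mathcal G$ of at most $M$ functions with values in $[0,B]$ such that, under $N(0,\sigma^2)$ noise, every strategyproof mechanism satisfies
\[
\max_{f_0\in\mathcal G}\E\|\hat f-f_0\|^2\ge\frac{B^2\log M}{64\,n}.
\]
The mechanism may output any function on $X$, and it may be drawn at random from a family of strategyproof mechanisms.
\end{theorem}

Theorems \ref{thm:local} and \ref{thm:cost} show that, in this range of parameters, the best worst-case squared error of a strategyproof mechanism is of order $B^2\log(M)/n$. Resistance to coalitions, determinism and the restriction to convex combinations cost only a further constant factor.

\subsection{LAD without Prices}

By {\em weighted LAD} over a convex class, we mean any minimizer of $\sum_iw_i|y_i-f(x_i)|$ over that class, where the weights $w_i>0$ do not depend on the labels. Equal weights give the mechanism of \citet{dekel2010}, and leverage-based weights give that of \citet{huang2026}. No choice of the weights can replace the prices.

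\begin{proposition}\label{prop:lad}
The following statements hold for suitable fixed designs, $N(0,1)$ noise and functions bounded by one.
\begin{enumerate}
\item[(i)] For $n=m^3$ with $m\ge2$, there is a dictionary of $2m+1$ functions, one of which is $f_0$, such that every weighted LAD over its convex hull has $\E\|\hat f-f_0\|^2\ge n^{-2/3}/128$.
\item[(ii)] For $n\ge16$, there are a convex class $\F$ and $f_0\in\F$ such that every weighted LAD over $\F$ has $\E\|\hat f-f_0\|^2\ge n^{-1/2}/768$.
\end{enumerate}
P-LAD has expected squared error $O(\log(n)/n)$ uniformly over the dictionary in (i). Applied to a net of $\F$, it has the same guarantee uniformly over $\F$ in (ii).
\end{proposition}

\section{Covariate Shift}
\label{sec:shift}

The agents need not be representative of the population on which the predictor will be used. Consider a random design $\rho$ with a common conditional distribution of the labels. Suppose that test covariates follow $w\,d\rho$ for a known density $w$, with the same conditional distribution, and let $\Risk^{\rm te}$ be the test risk. Under misspecification, the best approximation within a model depends on how the inputs are weighted, so importance weights are needed, and clipping them controls the variance \citep{shimodaira2000,gogolashvili2023}. Both steps are compatible with truthfulness.

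For $D>0$, let $v:=\min(w,D)$. Run P-LAD on the dictionary $vg_1,\dots,vg_M$ and the labels $v(x_i)y_i$, and return $\hat f:=\sum_j\hat\lambda_jg_j$.

\begin{corollary}\label{cor:shift}
This mechanism is group strategyproof. If Assumption \ref{ass:density} holds and $|g_j|\le B$ for all $j$, then with probability at least $1-\delta$,
\[
\Risk^{\rm te}(\hat f)\le\min_{j\in[M]}\Big\{\Risk^{\rm te}(g_j)+\frac{4608\,D}{\mu n}\log\frac1{\pi_j\delta}\Big\}+2B\int(w-D)_+\,d\rho .
\]
\end{corollary}

The last term vanishes if $w\le D$. If $w$ has an exponential tail, a threshold $D$ of order $\log n$ makes it $O(1/n)$.

\section{Conclusion}
\label{sec:conclusion}

Optimal aggregation is usually achieved by comparing candidate functions on the data, which gives the data sources a reason to lie. We have shown that these comparisons can be replaced by prices fixed before any label is seen. The resulting mechanism is group strategyproof, attains the optimal aggregation rate, and attains the minimax rate over every bounded class with polynomial entropy. On fixed designs with little noise, truthfulness has a worst-case cost of order $(B/\sigma)^2$, and the mechanism pays no more than that.

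The results have two limitations. First, for a non-convex class and a random design, the prices require the covariate distribution or a large unlabeled sample. We do not know whether the $n$ observed covariates suffice. Second, infinite classes are handled through nets. This loses a logarithmic factor for parametric classes, and the running time is polynomial only in the size of the net. Finding explicit penalties with the same effect for particular classes is a natural next step.

\appendix

\section{Auxiliary Results}
\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:prices}]
The function $\Psi$ is continuous, and does not change when a constant is added to all prices. We may therefore restrict it to the closed set where $\min_lc_l=0$. On this set $\Psi(c)\ge\min_l\E\xi_l+\sum_l\pi_lc_l$, so the sublevel sets are compact and a minimizer exists.

Let $c$ be a minimizer, fix $j$, and put $\gamma:=\max_l(\xi_l-c_l)-(\xi_j-c_j)\ge0$. For $t>0$,
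\[
0\le\frac{\Psi(c-te_j)-\Psi(c)}{t}=\E(1-\gamma/t)_+-\pi_j .
\]
As $t\downarrow0$, dominated convergence gives $\Prob(\gamma=0)\ge\pi_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gsp}]
Let $y$ and $y'$ agree outside a set $S$ of agents whose true labels are given by $y$. Let $\lambda$ and $\lambda'$ be the corresponding outputs. Suppose that every agent in $S$ weakly prefers the outcome under $\lambda'$. We show that $\lambda'=\lambda$.

Put $d_i:=f_{\lambda'}(x_i)-f_\lambda(x_i)$ and $\lambda_t:=(1-t)\lambda+t\lambda'$. For $i\in S$, single-peakedness implies that $d_i=0$ or $d_i\,(y_i-f_\lambda(x_i))>0$. Hence the right derivative of $|y_i-f_{\lambda_t}(x_i)|$ at $t=0$ is $-|d_i|$, which is the smallest value that any report can produce. Let $a$ and $a'$ be the right derivatives of $J_y(\lambda_t)$ and $J_{y'}(\lambda_t)$ at $t=0$. Then
\[
0\stackrel{(A)}{\le}a\le a'\stackrel{(B)}{\le}J_{y'}(\lambda')-J_{y'}(\lambda)\stackrel{(C)}{\le}0,
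\]
where $(A)$ uses the optimality of $\lambda$, $(B)$ convexity, and $(C)$ the optimality of $\lambda'$. All these quantities are therefore zero.

Suppose that $\lambda'\ne\lambda$. Since $\lambda$ also minimizes $J_{y'}$, the tie-breaking rule gives $\|\lambda'\|_2<\|\lambda\|_2$. Since $J_y(\lambda_t)$ is piecewise linear in $t$ and $a=0$, the point $\lambda_t$ minimizes $J_y$ for small $t>0$. Its norm is smaller than that of $\lambda$, which contradicts the tie-breaking rule at $y$.
\end{proof}

\section{Preliminaries to the Proofs of the Oracle Inequalities}

The first lemma turns a bound that holds with small probability into an exponential moment bound. Its proof follows the induction on coordinates that \citet{talagrand1995} used for the convex distance inequality. Related inequalities for suprema of empirical processes are due to \citet{klein2005} and \citet{samson2007}. Giving up a constant factor in front of the process allows a separate threshold for each index, with only population variances in the bound.

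\begin{lemma}\label{lem:rare}
Let $\omega_1,\dots,\omega_n$ be independent and let $T$ be a finite set. For $t\in T$, let $b_t\in\R$, and let $u_{t,i}$ be measurable functions with $|u_{t,i}|\le1$ and $\E u_{t,i}(\omega_i)=0$. Define
\begin{align*}
p&:=\Prob\Big(\sum_{i=1}^nu_{t,i}(\omega_i)\le b_t\ \text{ for all }t\in T\Big),\\
W&:=\frac14\max_{t\in T}\Big\{\frac14\sum_{i=1}^nu_{t,i}(\omega_i)-b_t-\sum_{i=1}^n\E u_{t,i}(\omega_i)^2\Big\}.
\end{align*}
Then $p\,\E e^W\le1$.
\end{lemma}

\begin{proof}
We use induction on $n$, and may assume that $p>0$. If $n=0$, then all $b_t\ge0$ and $W\le0$.

Let $n\ge1$, and let $P$ be the distribution of $\omega_n$. Let $p(z)$ be the probability of the event defining $p$ when $\omega_n$ is fixed at $z$. Put
\[
q(z):=p(z)/p,\qquad dQ:=q\,dP,\qquad \kappa:=\int q\log q\,dP .
\]
Then $Q$ is a probability measure and $0\le\kappa<\infty$. Define
\[
W_z:=\frac14\max_{t\in T}\Big\{\frac14\sum_{i<n}u_{t,i}(\omega_i)-b_t+u_{t,n}(z)-\sum_{i<n}\E u_{t,i}(\omega_i)^2\Big\}.
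\]
The induction hypothesis with thresholds $b_t-u_{t,n}(z)$ gives $p(z)\E e^{W_z}\le1$. Let $\nu$ be a probability measure under which $\log q$ is integrable. Jensen's inequality gives $\exp\int(W_z+\log p(z))\,d\nu(z)\le\int p(z)e^{W_z}d\nu(z)$, and hence
\begin{equation}\label{eq:mix}
p\,\E\exp\Big(\int W_z\,d\nu(z)\Big)\le\exp\Big(-\int\log q\,d\nu\Big).
\end{equation}
Moreover, for each $u=u_{t,n}$, the variational formula for relative entropy and the bound $e^{-u}\le1-u+u^2$ give
\begin{equation}\label{eq:entropy}
-Qu\le\kappa+\log Pe^{-u}\le\kappa+Pu^2 .
\end{equation}
We now condition on $\omega_n=z_0$ and choose $\nu$ according to the size of $q(z_0)$.

\paragraph{The case $q(z_0)\ge e^{-1/4}$.}
Take $\nu:=\frac14\delta_{z_0}+\frac34Q$. By \eqref{eq:entropy}, each $u=u_{t,n}$ satisfies
\[
\tfrac14u(z_0)-Pu^2=\nu u-\tfrac34Qu-Pu^2\le\nu u+\tfrac34\kappa .
\]
A maximum of averages is at most the average of the maxima, so $W\le\int W_z\,d\nu(z)+\frac3{16}\kappa$. Since $\int\log q\,d\nu=\frac14\log q(z_0)+\frac34\kappa$, inequality \eqref{eq:mix} gives
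\[
p\,\E[e^W\mid\omega_n=z_0]\le q(z_0)^{-1/4}e^{-9\kappa/16}.
\]

\paragraph{The case $q(z_0)<e^{-1/4}$.}
Take $\nu:=Q$. By \eqref{eq:entropy}, we have $\frac14u(z_0)-Pu^2\le\frac14+Qu+\kappa$. Thus $W\le\int W_z\,dQ(z)+\frac1{16}+\frac14\kappa$, and \eqref{eq:mix} gives
\[
p\,\E[e^W\mid\omega_n=z_0]\le e^{1/16}e^{-3\kappa/4}\le e^{1/16}e^{-9\kappa/16}.
\]

\paragraph{Combining the cases.}
We have shown that
\begin{equation}\label{eq:combine}
p\,\E e^W\le e^{-9\kappa/16}\int\min\{q^{-1/4},e^{1/16}\}\,dP .
\end{equation}
We claim that, for all $s\ge0$,
\[
\min\{s^{-1/4},e^{1/16}\}\le\chi(s):=1-\tfrac14(s-1)+\tfrac9{16}(s\log s-s+1).
\]
The functions $s^{-1/4}$ and $\chi$ have the same value and derivative at $s=1$. For $s\ge e^{-1/4}$, their second derivatives satisfy $\frac5{16}s^{-9/4}\le\frac9{16}s^{-1}$, because $e^{5/16}<9/5$. This proves the claim for $s\ge e^{-1/4}$. For smaller $s$, it follows because $\chi$ decreases on $[0,1]$ and $\chi(e^{-1/4})\ge e^{1/16}$. The integral in \eqref{eq:combine} is therefore at most $\int\chi(q)\,dP=1+\frac9{16}\kappa\le e^{9\kappa/16}$.
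\end{proof}

The second lemma is the contraction principle of \citet[Theorem 4.12]{ledoux1991}, in the form with offsets that we need.

\begin{lemma}\label{lem:contraction}
Let $T$ be finite, and let $a_t,h_{t,i}\in\R$ for $t\in T$ and $i\in[n]$. If $\psi_1,\dots,\psi_n$ are $L$-Lipschitz and vanish at zero, then
\[
\E\exp\max_{t\in T}\Big\{a_t+\sum_{i=1}^n\varepsilon_i\psi_i(h_{t,i})\Big\}
\le\E\exp\max_{t\in T}\Big\{a_t+L\sum_{i=1}^n\varepsilon_ih_{t,i}\Big\}.
\]
\end{lemma}

\begin{proof}
By rescaling, we may take $L=1$. By replacing one coordinate at a time and absorbing the others into $a_t$, we may take $n=1$. Let $U:=\max_te^{a_t+h_t}$, $V:=\max_te^{a_t-h_t}$ and $s:=\frac12\log(U/V)$. Then
\[
e^{a_t}\le\min\{Ue^{-h_t},Ve^{h_t}\}=\sqrt{UV}\,e^{-|h_t-s|},
\qquad
\pm\psi(h_t)\le\pm\psi(s)+|h_t-s| .
\]
Since $|\psi(s)|\le|s|$, it follows that
\[
\max_te^{a_t+\psi(h_t)}+\max_te^{a_t-\psi(h_t)}\le2\sqrt{UV}\cosh\psi(s)\le2\sqrt{UV}\cosh s=U+V .
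\qedhere
\]
\end{proof}

We will apply both lemmas with $T=\Lambda$, to expressions that are continuous in $\lambda$. This is justified by monotone convergence along finite sets that increase to a dense subset of $\Lambda$.

\section{Oracle Inequalities and Rates for P-LAD}

\subsection{A Key Exponential Inequality}

The following result needs no assumption on the distribution of the labels. It combines the prices with two devices from the aggregation literature: comparison with a point on a segment \citep{audibert2007}, and offset Rademacher processes \citep{liang2015}.

\begin{theorem}\label{thm:key}
Let $j\in[M]$, and let $\alpha>0$ satisfy $\alpha|g_l(x)-g_j(x)|\le1$ for all $l$ and $x$. Then the P-LAD predictor satisfies
\begin{equation}\label{eq:key}
\E\exp\bigg(\frac{\alpha n}{48}\Big[\Risk(\hat f)-\Risk\Big(\frac{\hat f+g_j}{2}\Big)-12\alpha\|\hat f-g_j\|^2\Big]\bigg)\le\frac1{\pi_j}.
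\end{equation}
\end{theorem}

\begin{proof}
For $\lambda\in\Lambda$, define
\begin{align*}
h_\lambda&:=f_\lambda-g_j, &
\phi_\lambda(x,y)&:=|y-g_j(x)-h_\lambda(x)|-|y-g_j(x)-h_\lambda(x)/2|,\\
b_\lambda&:=\langle c,\lambda\rangle-c_j, &
\Omega_\lambda&:=\frac\alpha4\,b_\lambda+\frac{\alpha^2n}{4}\|h_\lambda\|^2 .
\end{align*}
The inequality $J_y(\hat\lambda)\le J_y((\hat\lambda+e_j)/2)$ reads $\sum_i\phi_{\hat\lambda}(z_i)+12b_{\hat\lambda}\le0$. For fixed $\lambda$, we also have $\sum_i\E\phi_\lambda(z_i)=n[\Risk(f_\lambda)-\Risk((f_\lambda+g_j)/2)]$. The exponent in \eqref{eq:key} is therefore at most
\[
Z:=\sup_{\lambda\in\Lambda}\Big\{\frac\alpha{48}\sum_{i=1}^n\big(\E\phi_\lambda(z_i)-\phi_\lambda(z_i)\big)-\Omega_\lambda\Big\}.
\]
Let $z_1',\dots,z_n'$ be an independent copy of the sample. Then
\begin{align*}
\E e^Z
&\stackrel{(A)}{\le}\E\exp\sup_{\lambda}\Big\{\frac\alpha{48}\sum_{i=1}^n\varepsilon_i\big(\phi_\lambda(z_i')-\phi_\lambda(z_i)\big)-\Omega_\lambda\Big\}\\
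&\stackrel{(B)}{\le}\E\exp\sup_{\lambda}\Big\{\frac\alpha{24}\sum_{i=1}^n\varepsilon_i\phi_\lambda(z_i)-\Omega_\lambda\Big\}\\
&\stackrel{(C)}{\le}\E\exp\sup_{\lambda}\Big\{\frac\alpha{16}\sum_{i=1}^n\varepsilon_ih_\lambda(x_i)-\Omega_\lambda\Big\}.
\end{align*}
Here $(A)$ uses Jensen's inequality and the exchangeability of $z_i$ and $z_i'$. In $(B)$, we write the expression in braces as the average of a term involving $z'$ and a term involving $z$, and use the convexity of $\exp\sup$. Step $(C)$ is Lemma \ref{lem:contraction} conditionally on the sample, since $t\mapsto|a-t|-|a-t/2|$ is $\frac32$-Lipschitz and vanishes at zero for every $a$.

Now apply Lemma \ref{lem:rare} with $\omega_i:=(\varepsilon_i,x_i)$, functions $u_{\lambda,i}(\omega_i):=\alpha\varepsilon_ih_\lambda(x_i)$ and thresholds $\alpha b_\lambda$. These functions are centered and bounded by one, and their variances sum to $\alpha^2n\|h_\lambda\|^2$. The last supremum above is thus exactly the variable $W$ of the lemma. Since $h_\lambda$ and $b_\lambda$ are affine in $\lambda$, the event in the lemma only needs to be checked at the vertices of $\Lambda$. Its probability is
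\[
\Prob\big(\xi_l-\xi_j\le c_l-c_j\ \text{ for all } l\in[M]\big)\ge\pi_j
\]
by \eqref{eq:balanced}. Hence $\E e^Z\le1/\pi_j$.
\end{proof}

If a random variable $Y$ satisfies $\E e^Y\le1/\pi_j$, then Jensen's and Markov's inequalities give
\begin{equation}\label{eq:tail}
\E Y\le\log\frac1{\pi_j},
\qquad
\Prob\Big(Y>\log\frac1{\pi_j\delta}\Big)\le\delta .
\end{equation}
The indices that attain the minima in \eqref{eq:sharp} and \eqref{eq:local} are not random, so it suffices to prove each theorem for a fixed $j$. Below, $r(t):=\E[\,|y_i-t|-|y_i|\mid x_i=x]$ denotes a conditional risk. It is convex, and its right derivative is $2\Prob(y_i\le t\mid x_i=x)-1$.

\subsection{Proof of Theorem \ref{thm:sharp}}

Under Assumption \ref{ass:density}, the interval $I(x)$ has length at most $1/\mu$, and $r(t)-\mu t^2$ is convex on it. Therefore
\[
\Risk\Big(\frac{\hat f+g_j}2\Big)\le\frac{\Risk(\hat f)+\Risk(g_j)}2-\frac\mu4\|\hat f-g_j\|^2 .
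\]
Theorem \ref{thm:key} applies with $\alpha:=\mu/48$. Since $12\alpha=\mu/4$, the quadratic terms cancel, and
\[
\E\exp\Big(\frac{\mu n}{4608}\big[\Risk(\hat f)-\Risk(g_j)\big]\Big)\le\frac1{\pi_j}.
\]
Both assertions follow from \eqref{eq:tail}. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Put $\mu:=1/(8(\sigma+2B))$ and $\Exc(f):=\Risk(f)-\Risk(f_0)$. For $0\le t\le2B$, Assumption \ref{ass:noise} gives
\[
2\mu t\le\frac14\min\Big\{\frac t\sigma,1\Big\}\le\pm r'(f_0(x)\pm t)\le\frac{2t}\sigma .
\]
Integrating, we find that every $f$ with values in $[-B,B]$ satisfies
\begin{equation}\label{eq:margin}
\mu\|f-f_0\|^2\le\Exc(f)\le\frac1\sigma\|f-f_0\|^2 .
\end{equation}
In particular, $\|\hat f-g_j\|^2\le\frac2\mu(\Exc(\hat f)+\Exc(g_j))$. Take $\alpha:=\mu/96$, which is at most $1/(2B)$. By the convexity of $\Risk$, the square bracket in \eqref{eq:key} is at least
\[
\frac{\Exc(\hat f)-\Exc(g_j)}2-\frac{\Exc(\hat f)+\Exc(g_j)}4=\frac{\Exc(\hat f)-3\Exc(g_j)}4 .
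\]
By Theorem \ref{thm:key} and \eqref{eq:tail}, we have
\[
\Exc(\hat f)\le3\Exc(g_j)+\frac{18432}{\mu n}\log\frac1{\pi_j\delta}
\]
with probability at least $1-\delta$, and in expectation with $\delta=1$. Applying \eqref{eq:margin} to both sides proves the theorem. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
For each $k$, choose $\epsilon_k$ that attains the infimum within a factor two, and a smallest $\epsilon_k$-net $N_k$ of $\F_k$. Let the dictionary be the concatenation of these nets, and give each element of $N_k$ the prior weight $1/(K|N_k|)$. The result follows from Proposition \ref{prop:gsp} and Theorem \ref{thm:local}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Choose $\epsilon$ that attains the infimum within a factor two, and let $g_1,\dots,g_M\in\F$ be a smallest $\epsilon$-net for the supremum norm. Run P-LAD with the uniform prior, treating the observed covariates as a fixed design. The prices do not depend on the reports, so the mechanism is group strategyproof. Its output lies in $\F$ by convexity. Write $\|f\|_n^2:=\frac1n\sum_if(x_i)^2$. Theorem \ref{thm:local}, applied conditionally on the covariates, gives
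\[
\E\|\hat f-f_0\|_n^2\le C_{B,\sigma}\big(\epsilon^2+\log(M)/n\big).
\]
A random variable $U\in[0,1]$ satisfies $\E e^{-U}\le1-\E U/2\le e^{-\E U/2}$. Taking $U=(g_j-f_0)^2(x_i)/(4B^2)$, multiplying over $i$ and summing over $j$, we see that
\[
\Gamma:=\max_j\big\{\|g_j-f_0\|^2-2\|g_j-f_0\|_n^2\big\}
\]
satisfies $\E\exp(n\Gamma/(8B^2))\le M$. Thus $\E\Gamma\le8B^2\log(M)/n$. Some $g_j$ is within $\epsilon$ of $\hat f$ in the supremum norm, and therefore
\[
\|\hat f-f_0\|^2\le2\epsilon^2+2\Gamma+4\|g_j-f_0\|_n^2\le10\epsilon^2+2\Gamma+8\|\hat f-f_0\|_n^2 .
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shift}]
Multiplication by $v(x_i)>0$ preserves single-peakedness, and reports with $v(x_i)=0$ are ignored. The proof of Proposition \ref{prop:gsp} thus shows that a deviation that harms no member of a coalition leaves $\hat\lambda$ unchanged.

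The rescaled labels and dictionary satisfy Assumption \ref{ass:density} with $\mu/D$ in place of $\mu$. Their risk at $vf$ is $\Risk_v(f):=\E[v(x)(|y-f(x)|-|y|)]$. Theorem \ref{thm:sharp} bounds $\Risk_v(\hat f)-\Risk_v(g_j)$. Since $|\hat f-g_j|\le2B$, this difference is within $2B\int(w-v)\,d\rho$ of $\Risk^{\rm te}(\hat f)-\Risk^{\rm te}(g_j)$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Proposition \ref{prop:assouad}}

Let $k:=\lfloor\log_2M\rfloor\le n$, $B:=1/(4\mu)$ and $\tau:=\sqrt{k/n}/(8\mu)$, so that $\mu\tau\le1/8$. Let $\rho$ be uniform on $[k]$, and let the dictionary consist of $g_\theta(x):=\tau\theta_x$ for $\theta\in\{-1,1\}^k$. Under $\theta$, a label at $x$ has density $\mu$ on $[-B,B]$, and atoms of mass $\frac14\pm\mu\tau\theta_x$ at $\pm B$. Assumption \ref{ass:density} holds.

On $[-B,B]$, the conditional risk is $\mu(t-\tau\theta_x)^2$ plus a constant. By convexity, $\tau\theta_x$ is its global minimizer, and every $t$ with $t\theta_x\le0$ has excess at least $\mu\tau^2$. Flipping one coordinate of $\theta$ changes the distribution of the sample by the Kullback--Leibler divergence
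\[
\frac nk\cdot2\mu\tau\log\frac{1/4+\mu\tau}{1/4-\mu\tau}\le\frac{32n\mu^2\tau^2}{k}=\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\theta$, we therefore have $\Prob(\hat f(x)\theta_x\le0)\ge1/4$ for each $x$. The average excess risk is at least $\mu\tau^2/4=k/(256\mu n)$. \qed

\subsection{Proof of Theorem \ref{thm:cost}}

By rescaling, we may take $\sigma=1$.

\paragraph{A consequence of strategyproofness.}
Fix the reports of all agents but one, and suppose that some report gives that agent an outcome $t\ge1$. We claim that every report $y\ge1$ gives an outcome $t'\ge1$. Otherwise, consider an agent with peak $y$. If $t\le y$, then $t'<t\le y$ and the agent prefers $t$ to $t'$. If $t>y$, then $t$ and $t'$ lie on opposite sides of the peak, and some single-peaked preference ranks $t$ higher. In both cases lying is profitable, which proves the claim.

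Agents with the same covariate $u$ receive the same outcome $\hat f(u)$. Applying the claim to them one at a time gives the following property.
\begin{itemize}
\item[$(*)$] If $\hat f(u)\ge1$, this remains true when the reports of all agents at $u$ are replaced by arbitrary numbers that are at least one.
\end{itemize}

\paragraph{The instance.}
Let
\[
m:=\lceil\log_7B^2\rceil,\qquad G:=49^m,\qquad s:=\Big\lfloor\frac{\log M}{m\log50}\Big\rfloor .
\]
Then $7^{-m}\ge B^2/G$, $G\le49B^4$ and $50^m\le50B^5\le M$. It follows that $s\ge1$, $sm\ge\log(M)/8$ and $smG\le n$.

Take $s$ blocks of $G$ points each, and place $m$ agents at every point. Place the remaining agents at one extra point. The dictionary consists of the functions that equal $B$ on at most one point of each block and vanish elsewhere. It has $(G+1)^s\le50^{ms}\le M$ elements. Draw $f_0$ independently across blocks. In each block, it is zero with probability $1/2$, and otherwise equals $B$ at a uniformly chosen point.

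\paragraph{The error on one block.}
Fix a block. Let $\Prob_0$ denote probability conditional on $f_0$ vanishing on the block, and let $\Prob_u$ denote probability conditional on $f_0(u)=B$, for a point $u$ of the block. Put $p_u:=\Prob_u(\hat f(u)\ge B/2)$.

The labels away from $u$ have the same distribution under $\Prob_0$ and $\Prob_u$, and are independent of the labels at $u$. Couple the two experiments by sharing these labels and the random choice of the mechanism, and by drawing the labels at $u$ independently. Under $\Prob_0$, all $m$ labels at $u$ are at least one with probability at least $7^{-m}$. Since $B/2\ge1$, property $(*)$ gives
\[
\Prob_0(\hat f(u)\ge1)\ge7^{-m}p_u\ge B^2p_u/G .
\]
The expected sum of squared errors of the agents in the block is thus at least
\[
m\sum_u\Big[\frac12\cdot\frac{B^2p_u}{G}+\frac1{2G}(1-p_u)\frac{B^2}4\Big]\ge\frac{mB^2}8 .
\]
Summing over the blocks gives $\E\|\hat f-f_0\|^2\ge smB^2/(8n)\ge B^2\log(M)/(64n)$. The maximum over $f_0$ is at least this average. \qed

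\subsection{Proof of Proposition \ref{prop:lad}}

In both parts $f_0=0$, so the labels are independent standard Gaussian variables.

\paragraph{Part (i).}
Place $m^2$ agents at each of $m$ points. The dictionary consists of zero, the indicators of the points, and their negatives. Its convex hull is $\{f:\sum_u|f(u)|\le1\}$. The upper bound for P-LAD is Theorem \ref{thm:local} with the uniform prior.

Let $\tau:=1/(4m)$. Let $E_u$ be the event that the agents at $u$ with labels above $\tau$ carry strictly more than half of the weight at $u$. With $0$ in place of $\tau$, this event has probability at least $1/4$, because a weighted sum of random signs is symmetric and vanishes with probability at most $1/2$. Shifting $m^2$ standard Gaussian variables by $\tau$ changes their distribution by at most $m\tau/2=1/8$ in total variation. Hence $\Prob(E_u)\ge1/8$.

If $\sum_u|\hat f(u)|=1$, then $\|\hat f\|^2\ge m^{-2}\ge\tau^2$. Otherwise the constraint is inactive and each $\hat f(u)$ is a weighted median, so $\hat f(u)>\tau$ on $E_u$. In both cases $\|\hat f\|^2\ge\frac{\tau^2}m\sum_u\mathbf 1_{E_u}$. Taking expectations gives $\E\|\hat f\|^2\ge\tau^2/8=n^{-2/3}/128$.

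\paragraph{Part (ii).}
Let $X=[n]$, $x_i=i$ and $b:=n^{-1/4}\le1/2$. Define the convex class
\[
\F:=\big\{f:\ \text{there is } t\in[0,b]\text{ with }|f(i)-t|\le bt\text{ for all }i\big\}.
\]
The constant functions whose values are multiples of $b^2$ in $[0,b]$ form a $2n^{-1/2}$-net of $\F$, of size at most $n^{1/4}+1$. Theorem \ref{thm:local} gives the upper bound for P-LAD.

A weighted LAD solution over $\F$ corresponds to a value $t\in[0,b]$ that minimizes the convex function $\Phi(t):=\sum_iw_i(|y_i-t|-bt)_+$. The right derivative of $\Phi$ at $t_0:=b/4$ is at most $\sum_iw_iU_i$, where
\[
U_i:=1-b-2\cdot\mathbf 1\{y_i>(1+b)t_0\}.
\]
The indicator has mean in $[\frac12-0.15b,\frac12]$. Hence $\E U_i<0$, and the fourth central moment of $U_i$ is at most three times its squared variance. The centered sum $Y:=\sum_iw_i(U_i-\E U_i)$ therefore satisfies $\E Y^4\le3(\E Y^2)^2$. By the Cauchy--Schwarz and H\"older inequalities,
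\[
\Prob(Y<0)\ge\frac{(\E|Y|)^2}{4\E Y^2}\ge\frac{(\E Y^2)^2}{4\E Y^4}\ge\frac1{12}.
\]
When $Y<0$, the right derivative of $\Phi$ at $t_0$ is negative, so every minimizer exceeds $t_0$. Then $\hat f(i)\ge(1-b)t_0\ge b/8$ for all $i$. This gives $\E\|\hat f\|^2\ge b^2/768=n^{-1/2}/768$. \qed

\begin{thebibliography}{99}

\bibitem[Audibert(2007)]{audibert2007}
J.-Y. Audibert.
Progressive mixture rules are deviation suboptimal.
In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Aurenhammer et~al.(1998)]{aurenhammer1998}
F. Aurenhammer, F. Hoffmann, and B. Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20:61--76, 1998.

\bibitem[Birg\'e and Massart(1993)]{birge1993}
L. Birg\'e and P. Massart.
Rates of convergence for minimum contrast estimators.
\emph{Probability Theory and Related Fields}, 97:113--150, 1993.

\bibitem[Bronshtein(1976)]{bronshtein1976}
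E.~M. Bronshtein.
$\varepsilon$-entropy of convex sets and functions.
\emph{Siberian Mathematical Journal}, 17:393--398, 1976.

\bibitem[Caragiannis et~al.(2016)]{caragiannis2016}
I. Caragiannis, A.~D. Procaccia, and N. Shah.
Truthful univariate estimators.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Chen et~al.(2018)]{chen2018}
Y. Chen, C. Podimata, A.~D. Procaccia, and N. Shah.
Strategyproof linear regression in high dimensions.
In \emph{ACM Conference on Economics and Computation}, 2018. arXiv:1805.10693.

\bibitem[Dekel et~al.(2010)]{dekel2010}
O. Dekel, F. Fischer, and A.~D. Procaccia.
Incentive compatible regression learning.
\emph{Journal of Computer and System Sciences}, 76:759--777, 2010.

\bibitem[Gogolashvili et~al.(2023)]{gogolashvili2023}
D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, and M. Filippone.
When is importance weighting correction needed for covariate shift adaptation?
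arXiv:2303.04020, 2023.

\bibitem[Huang et~al.(2026)]{huang2026}
Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen.
Tight efficiency guarantees for strategyproof linear regression.
arXiv:2609.33976, 2026.

\bibitem[Klein and Rio(2005)]{klein2005}
T. Klein and E. Rio.
Concentration around the mean for maxima of empirical processes.
\emph{The Annals of Probability}, 33:1060--1077, 2005.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Kur et~al.(2024)]{kur2024}
G. Kur, F. Gao, A. Guntuboyina, and B. Sen.
Convex regression in multidimensions: Suboptimality of least squares estimators.
\emph{The Annals of Statistics}, 52, 2024.

\bibitem[Lecu\'e and Mendelson(2009)]{lecue2009}
G. Lecu\'e and S. Mendelson.
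Aggregation via empirical risk minimization.
\emph{Probability Theory and Related Fields}, 145:591--613, 2009.

\bibitem[Lecu\'e and Rigollet(2014)]{lecue2014}
G. Lecu\'e and P. Rigollet.
Optimal learning with $Q$-aggregation.
\emph{The Annals of Statistics}, 42:211--224, 2014.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M. Ledoux and M. Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Liang et~al.(2015)]{liang2015}
T. Liang, A. Rakhlin, and K. Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Moulin(1980)]{moulin1980}
H. Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35:437--455, 1980.

\bibitem[Perote and Perote-Pe\~na(2004)]{perote2004}
J. Perote and J. Perote-Pe\~na.
Strategy-proof estimators for simple regression.
\emph{Mathematical Social Sciences}, 47:153--176, 2004.

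\bibitem[Samson(2007)]{samson2007}
P.-M. Samson.
Infimum-convolution description of concentration properties of product probability measures, with applications.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 43:321--338, 2007.

\bibitem[Shimodaira(2000)]{shimodaira2000}
H. Shimodaira.
Improving predictive inference under covariate shift by weighting the log-likelihood function.
\emph{Journal of Statistical Planning and Inference}, 90:227--244, 2000.

\bibitem[Talagrand(1995)]{talagrand1995}
M. Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205, 1995.

\bibitem[Tsybakov(2003)]{tsybakov2003}
A.~B. Tsybakov.
Optimal rates of aggregation.
In \emph{Conference on Learning Theory}, 2003.

\bibitem[van~de Geer(2000)]{vandegeer2000}
S. van~de Geer.
\emph{Empirical Processes in M-Estimation}.
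Cambridge University Press, 2000.

\bibitem[Yang and Barron(1999)]{yang1999}
Y. Yang and A. Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{The Annals of Statistics}, 27:1564--1599, 1999.

\end{thebibliography}

\end{document}
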